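\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dist}{{\rm dist}}

\begin{document}
\title{On the attainable rates of the proximal subgradient splitting method in finite and infinite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask how slowly the proximal subgradient splitting method can converge on one fixed solvable convex problem, under the usual boundedness assumptions on the subgradients. For Polyak stepsizes with known optimal value we determine which positive nonincreasing sequences $(\eps_k)$ bound the errors of some run from below. In an infinite dimensional Hilbert space the condition is $\sum\eps_k^2<\infty$, which matches the classical estimate. In every finite dimension it is the strictly stronger condition $\sum\eps_k/\sqrt{k+1}<\infty$. The latter is already sharp for $\ell_1$-regularized problems on the line, and for the ordinary subgradient method in the plane. We also give criteria for exogenous stepsizes. The finite dimensional one holds under a mild strengthening of square summability, which we show to be necessary when the stepsize sequence is convex.

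\bigskip
\noindent{\bf Keywords:} Lower bounds; Polyak stepsize; Proximal subgradient splitting method; Self-contracted sequences.

\medskip
\noindent{\bf Mathematics Subject Classification (2020):} 65K05, 90C25, 90C60.
\end{abstract}

\section{Introduction}

This paper is about the sharpness of the known convergence rates for the problem
\begin{equation}\label{prob}
\min\; F(x):=f(x)+g(x)\quad\mbox{s.t.}\quad x\in\HH .
\end{equation}
Here $\HH$ is a nontrivial real Hilbert space, and $f,g$ are proper, lower semicontinuous and convex, with ${\bf dom}(g)\subseteq{\bf dom}(f)$. Neither function has to be differentiable. Constrained problems and $\ell_1$-regularized problems are the standard examples. Bello Cruz \cite{BC} studied the Proximal Subgradient Splitting (PSS) Method for \eqref{prob}, in which a subgradient step on $f$ is followed by a proximal step on $g$. When $g=0$ it is the ordinary subgradient method.

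Suppose that \eqref{prob} has a solution, let $s_*$ be the optimal value, and let $\Delta_k:=F(x^k)-s_*$ be the error of the $k$th iterate. We consider two stepsize rules from \cite{BC}. Exogenous stepsizes are built from a prescribed sequence $(\beta_k)$ with partial sums $\sigma_k:=\beta_0+\dots+\beta_k$. They give $\sum\beta_k\Delta_k<\infty$, so the best error is $\mathcal O(1/\sigma_k)$. Polyak stepsizes give
\begin{equation}\label{classical}
\sum_{k=0}^\infty\Delta_k^2<\infty,\qquad\mbox{and hence}\qquad\liminf_{k\to\infty}\sqrt{k+1}\,\Delta_k=0 .
\end{equation}
This is Corollary 2.11(d) of \cite{BC} and its proof. For $g=0$ it goes back to Polyak \cite{P69,P87}.

The usual lower bounds do not tell us whether \eqref{classical} can be improved, because they choose a new problem for each number of iterations. This applies to the oracle bound in \cite[Section 3.2.1]{Nes}, to its version under error bounds \cite{Wang}, and to the planar examples for Polyak stepsizes in \cite{He}. Indeed, \eqref{classical} says that no single run keeps the worst-case order $k^{-1/2}$ forever. We therefore fix the problem, and call a positive nonincreasing sequence $(\eps_k)$ \emph{attainable} if some run satisfies $\inf_k\Delta_k/\eps_k>0$. Under the assumptions of \cite{BC}, we prove that the following conditions are necessary and sufficient for attainability.

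\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c|c}
 & $\dim\HH=\infty$ & $\dim\HH<\infty$\\ \hline
Polyak stepsizes, $s_*$ known & $\sum\eps_k^2<\infty$ & $\sum\eps_k/\sqrt{k+1}<\infty$\\
Exogenous stepsizes & $\sum\beta_k\eps_k<\infty$ & $\sum\beta_k\sqrt{\eps_k/\sigma_k}<\infty$
\end{tabular}
\end{center}

\noindent The necessity of the lower right condition requires either $\eps_k/\beta_k\to\infty$ or condition \eqref{noise} on the stepsizes, which holds for $\beta_k=(k+1)^{-r}$ with $1/2<r\le1$.

The main result is the upper right entry. It shows that, for the best values, \eqref{classical} is not sharp in any finite dimension, and it identifies the sharp replacement. For example, the rate $k^{-1/2}(\ln k)^{-p}$ is attainable in infinite dimension exactly when $p>1/2$, and in finite dimension exactly when $p>1$. There is also a nonasymptotic form. For unrelaxed Polyak stepsizes, the normalized worst case of $\min_{k\le N}\sqrt{k+1}\,\Delta_k$ has order $1/\sqrt{\ln N}$ in infinite dimension and order $1/\ln N$ in each fixed dimension. Our upper bound also covers the variable target values of \cite{BC}, when they stay at or above $s_*$ and the error is measured from the current target.

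The closest earlier work is that of Siegel and Wojtowytsch \cite{SW}. They discovered a gap of this kind between finite and infinite dimension for gradient flows of smooth convex functions, and derived it from the finite length of gradient curves in $\RR^d$ \cite{MP}. We take from them the idea of turning a length bound into a rate, and our exogenous row is the nonsmooth, discrete counterpart of their theorems. Their argument does not apply directly here, since subgradient iterates need not decrease $F$ and can have infinite length. We show that a suitable \emph{subsequence} of the iterates has finite length, and that this length controls the steps taken in between. The left column of the table is included for comparison. Its necessity is in \cite{BC}, and its sufficiency uses examples adapted from \cite{Nes,SW}. Another line of work \cite{LRVZ,ZG,BCCP} estimates the last iterate. We use an idea from \cite{BCCP} to carry our main bound over to all the errors $\Delta_k$ when $f$ and $g$ have no common minimizer.

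The next subsection fixes the setting and states the results that we quote. Section \ref{sec:main} begins with the subsequence argument and then treats the two stepsize rules. Section \ref{sec:final} lists what remains open.

\subsection{Assumptions and Preliminaries}

We write $\NN=\{0,1,2,\dots\}$, $S_*$ for the solution set of \eqref{prob}, and $\LL(s):=\{x: F(x)\le s\}$. The point ${\bf prox}_{\alpha g}(z)$ is the minimizer of $\alpha g+\frac12\|\cdot-z\|^2$. We always suppose that $S_*\neq\emptyset$, and we keep the two assumptions of \cite{BC}.

\medskip
\noindent\;{\bf A1.} $\partial f$ is bounded on bounded subsets of ${\bf dom}(g)$.

\noindent\;{\bf A2.} For some $\rho\ge0$, each set $\partial g(x)$ with $x\in{\bf dom}(g)$ contains a vector of norm at most $\rho$.

\begin{definition}
A sequence $(y_j)$ is \emph{self-contracted} if $\|y_j-y_l\|\le\|y_i-y_l\|$ whenever $i\le j\le l$.
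\end{definition}

\begin{fact}[\cite{DDDL}]\label{length}
For each $d$ there is $\Lambda_d<\infty$ such that every bounded self-contracted sequence in $\RR^d$ satisfies $\sum_j\|y_{j+1}-y_j\|\le\Lambda_d\,{\rm diam}\{y_j: j\in\NN\}$.
\end{fact}

This is the main theorem of \cite{DDDL}, which allows discontinuous curves, applied to $t\mapsto y_{\lfloor t\rfloor}$. We also need an elementary inequality. If $B\subset\NN$ is finite, $a_k>0$, and $A_k\ge\sum_{i\in B,\,i\le k}a_i$ for $k\in B$, then
\begin{equation}\label{elem}
\sum_{k\in B}\frac{a_k}{\sqrt{A_k}}\le2\Big(\sum_{k\in B}a_k\Big)^{1/2}.
\end{equation}
It follows by telescoping from $a/\sqrt{A+a}\le2(\sqrt{A+a}-\sqrt A)$.

\section{Rates of the Proximal Subgradient Splitting Method}\label{sec:main}

We study infinite runs of the following iteration.

\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
{\bf PSS Method.} Start from $x^0\in{\bf dom}(g)$. Given $x^k$, choose $u^k\in\partial f(x^k)$ and $\alpha_k>0$, and let
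$$x^{k+1}={\bf prox}_{\alpha_kg}(x^k-\alpha_ku^k).$$
\end{minipage}}\end{center}

\noindent A run also includes a choice of $w^k\in\partial g(x^k)$ with $\|w^k\|\le\rho$. We put
$$M_k:=\|u^k\|+\|w^k\|,\qquad L:=\sup_kM_k,\qquad R:=\dist(x^0,S_*),$$
$$F^k_{\rm best}:=\min_{i\le k}F(x^i),\qquad b_k:=F^k_{\rm best}-s_* .$$
For both stepsize rules below the iterates are bounded \cite[Theorems 2.6 and 2.10]{BC}, so $L<\infty$. Note that if $(\eps_k)$ is nonincreasing and $\Delta_k\ge c\,\eps_k$ for all $k$, then $b_k\ge c\,\eps_k$ for all $k$. Hence necessary conditions for attainability follow from upper bounds on $(b_k)$.

\begin{fact}[{\cite[Lemma 2.1]{BC}}]\label{basic}
For all $k\in\NN$ and $x\in{\bf dom}(g)$,
$$\|x^{k+1}-x\|^2\le\|x^k-x\|^2-2\alpha_k[F(x^k)-F(x)]+\alpha_k^2M_k^2 .$$
\end{fact}

Suppose that, for some $s\ge s_*$ and $\gamma\in(0,1]$,
\begin{equation}\label{short}
F(x^k)>s\quad\mbox{and}\quad\alpha_kM_k^2\le(2-\gamma)[F(x^k)-s]\qquad\mbox{for all }k\in\NN .
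\end{equation}
Then Fact \ref{basic} gives, for all $x\in{\bf dom}(g)$,
\begin{equation}\label{fejer}
\|x^{k+1}-x\|^2\le\|x^k-x\|^2-\alpha_k\Big(\gamma[F(x^k)-s]-2[F(x)-s]\Big).
\end{equation}
Thus a step approaches every point whose error is sufficiently smaller than the current one. The next lemma applies this to later iterates.

\begin{lemma}\label{key}
Let $\HH=\RR^d$, and consider a run that satisfies \eqref{short} and $\inf_kF(x^k)=s$. Then there are a partition of $\NN$ into finite, possibly empty, intervals $B_0,B_1,\dots$ and numbers $h_j>0$ such that $F^k_{\rm best}-s\le h_j$ for $k\in B_j$, and
$$\sum_{j=0}^\infty\Big(h_j\sum_{k\in B_j}\alpha_k\Big)^{1/2}\le\frac{12\Lambda_d}{\gamma}\,\dist(x^0,\LL(s)).$$
\end{lemma}

\begin{proof}
Let $h_j:=(\gamma/4)^j[F(x^0)-s]$, and let $t_j$ be the first index $k$ with $F(x^k)-s\le h_j$. The $t_j$ are finite and nondecreasing, with $t_0=0$ and $t_j\to\infty$. Put $B_j:=\{k:t_j\le k<t_{j+1}\}$ and $y_j:=x^{t_j}$. Clearly $F^k_{\rm best}-s\le h_j$ on $B_j$.

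If $k\in B_j$ and $l\ge j+2$, then
$$\gamma[F(x^k)-s]-2[F(y_l)-s]\ge\gamma h_{j+1}-2h_{j+2}=\frac{\gamma^2}{8}h_j .$$
Summing \eqref{fejer} with $x=y_l$ over $B_j$ gives
\begin{equation}\label{contract}
\|y_{j+1}-y_l\|^2\le\|y_j-y_l\|^2-\frac{\gamma^2}{8}h_j\sum_{k\in B_j}\alpha_k\qquad(l\ge j+2).
\end{equation}
So $\|y_{j+1}-y_l\|\le\|y_j-y_l\|$ for all $l\ge j+1$, the case $l=j+1$ being trivial. Hence $(y_j)$ is self-contracted.

Let $D:=\dist(x^0,\LL(s))$. By \eqref{fejer}, all iterates stay within distance $D$ of the projection of $x^0$ onto $\LL(s)$. Fact \ref{length} gives $\sum_j\|y_{j+1}-y_j\|\le2\Lambda_dD$. Now take $l=j+2$ in \eqref{contract}:
$$\sum_j\Big(h_j\sum_{k\in B_j}\alpha_k\Big)^{1/2}\le\frac{\sqrt8}{\gamma}\sum_j\|y_j-y_{j+2}\|\le\frac{4\sqrt8}{\gamma}\Lambda_dD .$$
Since $4\sqrt8<12$, the proof is complete.
\end{proof}

\subsection{Exogenous stepsizes}

Here $\alpha_k=\beta_k/\max\{1,\|u^k\|\}$, where $(\beta_k)$ is a fixed positive sequence with $\sum\beta_k^2<\infty$ and $\sum\beta_k=\infty$. With $\bar L:=\max\{1,L\}$ we have $\beta_k/\bar L\le\alpha_k\le\beta_k$. Summing Fact \ref{basic} at a solution gives
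\begin{equation}\label{exo-hilbert}
\sum_{k=0}^\infty\beta_k\Delta_k<\infty,
\end{equation}
and in particular $b_k\to0$. For $m\in\mathbb Z$ let
$$I_m:=\{k: 2^m\le\sigma_k<2^{m+1}\},\qquad E_m:=\Big(\sum_{k\in I_m}\beta_k^2\Big)^{1/2}.$$
Because $(\beta_k)$ is bounded and $\sigma_k\to\infty$, there is $m_0$ such that
\begin{equation}\label{mass}
2^{m-1}\le\sum_{k\in I_m}\beta_k\le2^{m+1}\qquad(m\ge m_0).
\end{equation}
Square summability of $(\beta_k)$ means that $\sum_mE_m^2<\infty$. The stronger condition mentioned in the introduction is
\begin{equation}\label{noise}
\sum_mE_m<\infty .
\end{equation}
For $\beta_k=(k+1)^{-r}$ with $1/2<r\le1$, the $E_m$ decay at least geometrically, so \eqref{noise} holds. For $\beta_k=(k+2)^{-1/2}(\ln(k+2))^{-p}$ with $p>1/2$, the $E_m$ have order $m^{-p}$, so \eqref{noise} holds exactly when $p>1$.

\begin{theorem}\label{exo-upper}
Let $\HH=\RR^d$ and consider a run with exogenous stepsizes. If $\Delta_k/\beta_k\to\infty$, or if \eqref{noise} holds, then
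$$\sum_{k=0}^\infty\beta_k\sqrt{b_k/\sigma_k}<\infty .$$
\end{theorem}

\begin{proof}
Suppose first that $\Delta_k/\beta_k\to\infty$. From some index on, $\Delta_k>0$ and $\alpha_kM_k^2\le L^2\beta_k\le\Delta_k$. Apply Lemma \ref{key} to this tail of the run, with $s=s_*$ and $\gamma=1$. The best errors of the tail are at least $b_k$, so \eqref{elem} gives
$$\sum_{k\in B_j}\beta_k\sqrt{b_k/\sigma_k}\le2\Big(\bar Lh_j\sum_{k\in B_j}\alpha_k\Big)^{1/2}.$$
The right side is summable in $j$.

Now suppose that \eqref{noise} holds. For $m\ge m_0$ let $t_m$ be the first index that minimizes $\Delta_k$ over $0\le k\le\max I_m$, and put $y_m:=x^{t_m}$ and $a_m:=\Delta_{t_m}$. Either $t_{m+1}=t_m$ or $t_{m+1}\in I_{m+1}$. Define
$$\nu_m:=L\Big(\sum_{t_m\le k<t_{m+1}}\beta_k^2\Big)^{1/2}.$$
Each $I_n$ contains at most one of the distinct values of $(t_m)$, so it meets at most two of the intervals $[t_m,t_{m+1})$. Therefore $\sum_m\nu_m\le2L\sum_nE_n<\infty$.

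If $l\ge m+1$ and $k<t_{m+1}$, then $F(x^k)\ge F(y_l)$. So Fact \ref{basic} gives
$$\|y_{m+1}-y_l\|^2\le\|y_m-y_l\|^2+\nu_m^2 .$$
Let $r_m:=\sum_{n\ge m}\nu_n$. For $l\ge m+1$ we have $(r_m-r_l)^2\ge(r_{m+1}-r_l)^2+\nu_m^2$. Hence the points $(y_m,r_m)$ form a bounded self-contracted sequence in $\RR^{d+1}$, and $\sum_m\|y_{m+1}-y_m\|<\infty$ by Fact \ref{length}.

We claim that, for $m>m_0$,
$$\frac{2^m}{\bar L}(a_m-a_{m+1})\le\|y_{m-1}-y_{m+1}\|^2+\nu_{m-1}^2+\nu_m^2 .$$
This is trivial if $a_{m+1}=a_m$. Otherwise $t_{m+1}\in I_{m+1}$, so $I_m\subseteq[t_{m-1},t_{m+1})$. Sum Fact \ref{basic} with $x=y_{m+1}$ over this interval. The differences $F(x^k)-F(y_{m+1})$ are all nonnegative, and on $I_m$ they are at least $a_m-a_{m+1}$. With \eqref{mass}, this proves the claim.

It follows that $\delta_m:=\sqrt{2^m(a_m-a_{m+1})}$ is summable. Since $a_m\to0$, we have $\sqrt{2^ma_m}\le\sum_{l\ge m}2^{(m-l)/2}\delta_l$, so $\sqrt{2^ma_m}$ is summable too. Finally $b_k\le a_m$ on $I_{m+1}$, and \eqref{mass} gives $\sum_{k\in I_{m+1}}\beta_k\sqrt{b_k/\sigma_k}\le3\sqrt{2^ma_m}$.
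\end{proof}

We now show that \eqref{exo-hilbert} and Theorem \ref{exo-upper} are sharp, and that \eqref{noise} is needed.

\begin{theorem}\label{exo-class}
Fix $(\beta_k)$ as above, and let $(\eps_k)$ be positive and nonincreasing.
\begin{itemize}
\item[{\bf(a)}] If $\dim\HH=\infty$, then $(\eps_k)$ is attainable if and only if $\sum\beta_k\eps_k<\infty$.
\item[{\bf(b)}] Let $\HH=\RR^d$. If $\sum\beta_k\sqrt{\eps_k/\sigma_k}<\infty$, then $(\eps_k)$ is attainable. The converse is true if \eqref{noise} holds or $\eps_k/\beta_k\to\infty$.
\item[{\bf(c)}] If $(\beta_k)$ is a convex sequence and \eqref{noise} fails, then $\eps_k=\beta_k$ is attainable in $\RR$, although the series in {\bf(b)} diverges.
\end{itemize}
\end{theorem}

\begin{proof}
Necessity in {\bf(a)} and {\bf(b)} follows from \eqref{exo-hilbert} and Theorem \ref{exo-upper}. All three examples have $g=0$.

\smallskip\noindent{\bf(a)} We discretize the quadratic of \cite[Lemma 2.6]{SW}. Since $\sum\beta_k=\infty$, we have $\eps_k\to0$. Take an orthonormal sequence $(v_n)$, let $c_n:=\eps_n-\eps_{n+1}$, and put
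$$f(x):=\sum_n\frac{\la x,v_n\ra^2}{4\sigma_n},\qquad x^0:=\sum_n\sqrt{\sigma_nc_n}\,v_n .$$
Then $\|x^0\|^2=\sum\beta_k\eps_k<\infty$. For $n\ge k$, the first $k$ steps multiply the $n$th coordinate by $\prod_{i<k}(1-\alpha_i/(2\sigma_n))\ge1/2$. Hence $\Delta_k\ge\sum_{n\ge k}c_n/16=\eps_k/16$.

\smallskip\noindent{\bf(b)} It suffices to treat $d=1$. For $m\ge m_0$ let $\bar\eps_m:=\eps_{\min I_m}$, and enlarge $m_0$ so that $\bar\eps_{m_0}\le2^{m_0}$. By \eqref{mass}, for $m>m_0$ the part of the series over $I_{m-1}$ is at least $\frac14\sqrt{2^m\bar\eps_m}$. Thus $\sum_m\sqrt{2^m\bar\eps_m}<\infty$.

Let $q_k:=\sqrt{\bar\eps_m/2^m}$ for $k\in I_{m+1}$ and $m\ge m_0$, and let $q_k:=1$ for the earlier indices. This sequence is nonincreasing, and $\sum\beta_kq_k<\infty$ by \eqref{mass}. Put $x^k:=\sum_{i\ge k}\beta_iq_i$. Let $f$ be the continuous function that vanishes on $(-\infty,0]$, has slope $q_k$ on $[x^{k+1},x^k]$, and has slope $1$ on $[x^0,\infty)$. It is convex, and $(x^k)$ is a run with $u^k=q_k$ and $\alpha_k=\beta_k$. All errors are positive, and for $k\in I_m$ with $m\ge m_0$,
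$$\Delta_k=\sum_{i\ge k}\beta_iq_i^2\ge\sum_{i\in I_{m+1}}\beta_iq_i^2\ge\bar\eps_m\ge\eps_k .$$

\smallskip\noindent{\bf(c)} A convex null sequence is nonincreasing, and so are its differences $\beta_k-\beta_{k+1}$. Therefore $r_k:=\sum_{i\ge0}(-1)^i\beta_{k+i}$ satisfies $r_k+r_{k+1}=\beta_k$ and $r_k\ge r_{k+1}$. So $x^k:=(-1)^kr_k$ is a run for $f=|\cdot|$, with $\Delta_k=r_k\ge\beta_k/2$. For $k\in I_m$ and $m\ge m_0$, monotonicity and \eqref{mass} give $E_{m+1}^2\le2^{m+2}\beta_k$. Using \eqref{mass} once more, $\sum_{k\in I_m}\beta_k\sqrt{\beta_k/\sigma_k}\ge E_{m+1}/6$. Hence the series diverges.
\end{proof}

For instance, take $\beta_k=(k+1)^{-r}$ with $1/2<r<1$, for which \cite[Corollary 2.8]{BC} gives $b_k=\mathcal O(k^{r-1})$. The rate $k^{r-1}(\ln k)^{-p}$ is attainable in infinite dimension exactly when $p>1$, and in finite dimension exactly when $p>2$.

\subsection{Polyak stepsizes}

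The Polyak rule of \cite{BC} is
\begin{equation}\label{polyak}
\alpha_k=\gamma_k\,\frac{F(x^k)-s_k}{M_k^2},\qquad0<\gamma\le\gamma_k\le2-\gamma .
\end{equation}
We take target values $s_k$ that are nonincreasing, with limit $\tilde s\ge s_*$, and satisfy $s_k<F(x^k)$. No iterate is then optimal, so $M_k\ge\|u^k+w^k\|>0$. Condition \eqref{short} holds with $s=\tilde s$. Summing \eqref{fejer} at the projection of $x^0$ onto $\LL(\tilde s)$ recovers the classical estimate, which is valid in any dimension:
\begin{equation}\label{ell2}
\sum_{k=0}^\infty[F(x^k)-s_k]^2\le\frac{L^2}{\gamma^2}\,\dist(x^0,\LL(\tilde s))^2 .
\end{equation}
In finite dimension we can say more.

\begin{theorem}\label{pol-upper}
Let $\HH=\RR^d$. Every run with the stepsizes \eqref{polyak} satisfies
$$\sum_{k=0}^\infty\frac{F^k_{\rm best}-s_k}{\sqrt{k+1}}\le\frac{24\Lambda_d}{\gamma^{3/2}}\,L\,\dist(x^0,\LL(\tilde s)).$$
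In particular, if $s_k\equiv s_*$, then $\liminf_{k\to\infty}\sqrt k\,(\ln k)\,\Delta_k=0$.
\end{theorem}

\begin{proof}
By \eqref{ell2}, $F(x^k)\to\tilde s$, so Lemma \ref{key} applies with $s=\tilde s$. Let $p_k:=F^k_{\rm best}-s_k$. It is positive, because $F(x^i)>s_i\ge s_k$ for $i\le k$. For $k\in B_j$ we have $p_k\le h_j$, and \eqref{polyak} gives $p_k\le L^2\alpha_k/\gamma$. Use \eqref{elem} with $a_k=p_k$ and $A_k=(k+1)h_j$:
$$\sum_{k\in B_j}\frac{p_k}{\sqrt{k+1}}\le2\Big(h_j\sum_{k\in B_j}p_k\Big)^{1/2}\le\frac{2L}{\sqrt\gamma}\Big(h_j\sum_{k\in B_j}\alpha_k\Big)^{1/2}.$$
Summing over $j$ proves the bound. If $s_k\equiv s_*$ and the lower limit were positive, then $b_k\ge c/(\sqrt{k+2}\,\ln(k+2))$ for some $c>0$ and all $k$. The series would then diverge.
\end{proof}

\begin{remark}
The error has to be measured from $s_k$. If $f=|\cdot|$, $g=0$, $\gamma_k\equiv1$ and $x^0>s_0>s_1>\dots\to0$, then $x^{k+1}=s_k$, so $F^k_{\rm best}-\tilde s$ can tend to zero arbitrarily slowly. For the same reason, the rate in \cite[Lemma 2.12]{BC} should be read for constant targets.
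\end{remark}

From now on $s_k\equiv s_*$. For a positive nonincreasing sequence we use the Lorentz norm
$$\|\eps\|_{2,1}:=\sum_{k=0}^\infty\frac{\eps_k}{\sqrt{k+1}} .$$
Our slow examples are built from the following function of one variable.

\begin{lemma}\label{profile}
Let $(\eps_k)$ be positive and nonincreasing with $\|\eps\|_{2,1}<\infty$, and let $A>0$. There are a convex function $\phi:\RR\to\RR$ and a number $0<\xi_0\le7\sqrt A\,\|\eps\|_{2,1}$ with these properties.
\begin{itemize}
\item[{\bf(a)}] $\phi=0$ on $(-\infty,0]$. On $(0,\infty)$ it is positive and differentiable, with $0<\phi'\le A^{-1/2}$.
\item[{\bf(b)}] If $\xi_{i+1}=\xi_i-a_i\phi'(\xi_i)$ and $0\le a_i\le\frac A2\phi(\xi_i)$ for all $i<k$, then $\xi_k>0$ and $\phi(\xi_k)\ge\eps_k$.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $\eps_k\to0$. Let $c_n:=\eps_n-\eps_{n+1}$, and for $t\ge0$ define
$$\psi(t):=\ee\sum_{n=0}^\infty c_n\ee^{-t/(n+1)},\qquad\kappa(t):=-\frac{\psi'(t)}{\psi(t)}\in(0,1].$$
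The function $\psi$ decreases strictly to $0$, and $\psi(k)\ge\sum_{n\ge k}c_n=\eps_k$. As a sum of exponentials it is log-convex, so $\kappa$ is nonincreasing. We have $y\ee^{-y}\le\ee^{-y/2}$ for $y\ge0$, and $\ee^{-y}\le1-y/2$ for $0\le y\le1$. Applying these term by term gives
\begin{equation}\label{psi}
t\,|\psi'(t)|\le\psi(t/2),\qquad\psi(t+1)\le\psi(t)+\tfrac12\psi'(t).
\end{equation}
Put $X(t):=\sqrt A\int_t^\infty\psi\sqrt\kappa$ and $\xi_0:=X(0)$. By \eqref{psi}, the integrand $\sqrt{\psi(t)|\psi'(t)|}$ is at most $\psi(t/2)/\sqrt t$. Therefore
$$\frac{\xi_0}{\sqrt A}\le\ee\sqrt{2\pi}\sum_nc_n\sqrt{n+1}=\ee\sqrt{2\pi}\sum_k\eps_k(\sqrt{k+1}-\sqrt k)\le7\|\eps\|_{2,1}.$$

The map $X$ is a continuously differentiable bijection from $[0,\infty)$ onto $(0,\xi_0]$, with $X'<0$. Define $\phi(X(t)):=\psi(t)$. Then $\phi'(X(t))=\sqrt{\kappa(t)/A}$, so $\phi'$ is nondecreasing on $(0,\xi_0]$, and $\phi(0+)=0$. Extend $\phi$ by zero to the left and by its tangent line to the right. The result is convex and satisfies {\bf(a)}.

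For {\bf(b)}, suppose that $\xi_i=X(t)$ with $t\le i$, as is true for $i=0$. Then $\xi_{i+1}\le\xi_i$, and convexity and \eqref{psi} give
$$\phi(\xi_{i+1})\ge\phi(\xi_i)-a_i\phi'(\xi_i)^2\ge\psi(t)-\tfrac12\kappa(t)\psi(t)\ge\psi(t+1)>0 .$$
So $\xi_{i+1}=X(t')$ with $t'\le i+1$. By induction, $\xi_k>0$ and $\phi(\xi_k)\ge\psi(k)\ge\eps_k$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{pol-class}
Fix the parameters $(\gamma_k)$ in \eqref{polyak}, let $s_k\equiv s_*$, and let $(\eps_k)$ be positive and nonincreasing.
\begin{itemize}
\item[{\bf(a)}] If $\dim\HH=\infty$, then $(\eps_k)$ is attainable if and only if $\sum\eps_k^2<\infty$. In that case there is a run with $g=0$, $L=1$, $R^2=\sum\eps_k^2$ and $\Delta_k\ge\eps_k$ for all $k$.
\item[{\bf(b)}] If $\HH=\RR^d$ with $d\ge1$, then $(\eps_k)$ is attainable if and only if $\|\eps\|_{2,1}<\infty$. In that case there is a run with $g=\|\cdot\|_1$, $L\le2$, $R\le14\|\eps\|_{2,1}$ and $\Delta_k\ge\eps_k$ for all $k$.
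\item[{\bf(c)}] If $d\ge2$, the equivalence in {\bf(b)} remains true when only $g=0$ is allowed.
\end{itemize}
\end{theorem}

\begin{proof}
Necessity follows from \eqref{ell2} and Theorem \ref{pol-upper}. It remains to give the examples.

\smallskip\noindent{\bf(a)} We use the standard maximum function, as in \cite{Nes}. Take an orthonormal sequence $(v_n)$, and let $f(x):=\sup_n|\la x,v_n\ra|$ and $x^0:=\sum\eps_nv_n$. The supremum is always attained, so each $u^k$ can be chosen of the form $\pm v_n$. A step then changes a single coordinate. After $k$ steps one of the coordinates $0,\dots,k$ is untouched, so $\Delta_k\ge\eps_k$.

\smallskip\noindent{\bf(b)} Take $\phi$ and $\xi_0$ from Lemma \ref{profile} with $A=4$. Let $v$ be the first coordinate vector, and put
$$f(x):=\phi(x_1)-x_1,\qquad g(x):=\|x\|_1,\qquad x^0:=\xi_0v .$$
Then $s_*=0$, $S_*=\{0\}$ and $R=\xi_0\le14\|\eps\|_{2,1}$. Suppose that $x^k=\xi_kv$ with $\xi_k>0$. Then $\Delta_k=\phi(\xi_k)$ and $u^k=(\phi'(\xi_k)-1)v$, and we choose $w^k=v$. Thus $1\le M_k\le2$ and $\alpha_k\le2\phi(\xi_k)$. By Lemma \ref{profile}(b), the number $\xi_{k+1}:=\xi_k-\alpha_k\phi'(\xi_k)$ is positive. Since $x^k-\alpha_ku^k=(\xi_{k+1}+\alpha_k)v$, soft thresholding gives $x^{k+1}=\xi_{k+1}v$. By induction, $\Delta_k=\phi(\xi_k)\ge\eps_k$ for all $k$.

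\smallskip\noindent{\bf(c)} It suffices to treat $d=2$. Take $\phi$ and $\xi_0$ from Lemma \ref{profile} with $A=72/\gamma^2$. Let $f(\xi,\eta):=\phi(\xi)+|\eta|$ and $x^0:=(\xi_0,0)$. At $x^k=(\xi_k,\eta_k)$ choose a subgradient of the form $(\phi'(\xi_k),\pm1)$, so that $1\le M_k^2\le2$. We show by induction that $\xi_k>0$ and
\begin{equation}\label{inv}
|\eta_k|\le\frac8\gamma\,\phi(\xi_k).
\end{equation}
Given \eqref{inv}, we have $\alpha_k\le2(\phi(\xi_k)+|\eta_k|)\le\frac{18}\gamma\phi(\xi_k)=\frac{\gamma A}4\phi(\xi_k)$. So Lemma \ref{profile}(b) applies to this step, and
$$\phi(\xi_{k+1})\ge\phi(\xi_k)-\alpha_k/A\ge(1-\gamma/4)\phi(\xi_k).$$
Moreover $\frac\gamma2|\eta_k|\le\alpha_k\le(2-\gamma)|\eta_k|+2\phi(\xi_k)$. Hence
$$|\eta_{k+1}|=\big||\eta_k|-\alpha_k\big|\le\Big(1-\frac\gamma2\Big)|\eta_k|+2\phi(\xi_k)\le\frac8\gamma\Big(1-\frac\gamma4\Big)\phi(\xi_k)\le\frac8\gamma\phi(\xi_{k+1}).$$
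This closes the induction, and $\Delta_k\ge\phi(\xi_k)\ge\eps_k$ for all $k$.
\end{proof}

\begin{remark}
The example in {\bf(b)} works on the line because $u^k$ and $w^k$ nearly cancel, while the denominator in \eqref{polyak} adds their norms. No such example exists for $d=1$, $g=0$ and $\gamma_k\equiv1$. The iteration is then Newton's method, and convexity gives the well-known inequality $\Delta_{k+1}/\Delta_k+|u^{k+1}|/|u^k|\le1$; see \cite{Rad}. So $\Delta_k|u^k|$ shrinks by a factor of at least $4$ per step. Together with $\Delta_k\le R|u^k|$, this yields $\Delta_k\le2^{-k}LR$.
\end{remark}

The next corollary measures how fast the lower limit in \eqref{classical} is approached.

\begin{corollary}\label{horizon}
Let $\gamma_k\equiv1$, $s_k\equiv s_*$ and $H_N:=\sum_{k=0}^N1/(k+1)$. Let $W_N(\HH)$ be the supremum of
$$\frac1{LR}\min_{0\le k\le N}\sqrt{k+1}\,\Delta_k$$
over all problems and runs in $\HH$. Then
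$$W_N(\HH)=\frac1{\sqrt{H_N}}\quad\mbox{if }\dim\HH=\infty,\qquad\qquad\frac1{28H_N}\le W_N(\RR^d)\le\frac{24\Lambda_d}{H_N}.$$
\end{corollary}

\begin{proof}
Let $\omega:=\min_{k\le N}\sqrt{k+1}\,\Delta_k$. Then $\Delta_k\ge b_k\ge\omega/\sqrt{k+1}$ for $k\le N$, and the upper bounds follow from \eqref{ell2} and Theorem \ref{pol-upper} with $\gamma=1$. For the lower bounds, apply Theorem \ref{pol-class}(a) and (b) with $\eps_k=(k+1)^{-1/2}$ for $k\le N$ and $\eps_k=\delta2^{-k}$ for $k>N$, and let $\delta\downarrow0$.
\end{proof}

Finally we ask whether the best values in Theorem \ref{pol-upper} can be replaced by the values of the iterates themselves. The answer depends on the splitting.

\begin{theorem}\label{whole}
Consider the stepsizes \eqref{polyak} with $s_k\equiv s_*$.
\begin{itemize}
\item[{\bf(a)}] Let $\HH=\RR^d$. If $f$ and $g$ have no common minimizer, or more generally if $\inf_kM_k>0$, then $\sum\Delta_k/\sqrt{k+1}<\infty$ and $\lim_{k\to\infty}\sqrt{k+1}\,\Delta_k=0$.
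\item[{\bf(b)}] Let $(\theta_j)$ be any positive square summable sequence. There is a run in $\RR^2$, with $g=0$, $\gamma_k\equiv1$ and $f$ Lipschitz, such that $\Delta_{k_j}=\theta_j$ for strictly increasing indices $k_j\le3j+1$. In particular, both conclusions of {\bf(a)} can fail without its hypothesis.
\end{itemize}
\end{theorem}

\begin{proof}
{\bf(a)} Let $\mu:=\inf_kM_k$, and recall that every $M_k$ is positive. If $\mu=0$, then along a subsequence $u^k\to0$, $w^k\to0$ and $x^k\to\bar x$. Subdifferentials have closed graphs, so $\bar x$ minimizes both $f$ and $g$. We may thus assume that $\mu>0$. It suffices to prove $\Delta_n\le Cb_n$ with $C$ independent of $n$. Indeed, Theorem \ref{pol-upper} then gives the first claim, and the second holds because $(b_k)$ is nonincreasing and square summable.

Fix $n$ and put $h_j:=(2/\gamma)^jb_n$. As in \cite{BCCP}, consider last visits: let $\tau_j$ be the last index $k\le n$ with $\Delta_k\le h_j$. Suppose that $\tau_0<\tau_1<\dots<\tau_{2m}$, and let $z_i:=x^{\tau_{2i}}$. For $i<j\le m$ and $\tau_{2j}\le k\le n$ we have $\gamma\Delta_k>\gamma h_{2j-1}\ge2\Delta_{\tau_{2i}}$. By \eqref{fejer}, $\|z_l-z_i\|<\|z_j-z_i\|$ for $i<j<l\le m$, and hence
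$$\la z_j-z_i,z_l-z_j\ra<0 .$$
A known counting argument now bounds $m$; compare \cite[Theorem 38]{Swa}, and see \cite{CDMMS} for much better bounds on such sequences. Let $O_j$ be the family of closed orthants that contain $z_j-z_i$ for some $i<j$. For $j<l$, an orthant containing $z_l-z_j$ belongs to $O_l$ but not to $O_j$. So the families $O_0,\dots,O_m$ are distinct, and $m<2^{2^d}$.

Consequently $\tau_j=\tau_{j+1}=:\tau$ for some $j<J:=2\cdot2^{2^d}$. If $\tau=n$, then $\Delta_n\le h_j$. Otherwise $\gamma\Delta_k>\gamma h_{j+1}\ge2\Delta_\tau$ for $\tau<k\le n$. Using \eqref{fejer}, and then Fact \ref{basic}, both with $x=x^\tau$, we get
$$\|x^n-x^\tau\|\le\|x^{\tau+1}-x^\tau\|\le\alpha_\tau M_\tau\le2\Delta_\tau/\mu .$$
Since $u^n+w^n\in\partial F(x^n)$, it follows that $\Delta_n\le(1+2L/\mu)\Delta_\tau$. In both cases $\Delta_n\le(1+2L/\mu)(2/\gamma)^Jb_n$.

\smallskip\noindent{\bf(b)} Split $\NN$ into consecutive nonempty finite intervals $P_0,P_1,\dots$ so that the numbers $\delta_i:=(\sum_{j\in P_i}\theta_j^2)^{1/2}$ are summable. Let $z_i:=3\sum_{l\ge i}\delta_l$. Choose a decreasing sequence $\lambda_i\in(0,1/2]$ with
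$$6\lambda_i\delta_i\le\min_{j\in P_i}\theta_j,\qquad\lambda_{i+1}z_0\le\lambda_i\delta_i,$$
and define
$$\phi(\xi):=\sup_i\lambda_i\max\{\xi-z_{i+1},0\},\qquad f(\xi,\eta):=\max\Big\{|\eta|,\ \phi(\xi)+\tfrac12|\eta|\Big\}.$$
The function $f$ is convex and $1$-Lipschitz, with minimum $0$. If $r:=\xi-z_{i+1}$ lies in $[2\delta_i,3\delta_i]$, then $\phi(\xi)=\lambda_ir$ and $\lambda_i\in\partial\phi(\xi)$. Indeed, the earlier terms of the supremum vanish there, and the later ones are at most $\lambda_i\delta_i$.

Suppose that the current iterate is $(\xi,0)$ with such an $r$, and let $j\in P_i$. As $\theta_j\le r/2$, there is $p\in(0,r/2]$ with $p(r-p)=\theta_j^2$, and it satisfies $p\le\theta_j^2/\delta_i$. We have $\lambda_i\theta_j/p=\lambda_i(r-p)/\theta_j\le1/2$, so $\lambda_i(1,\theta_j/p)\in\partial f(\xi,0)$. With this subgradient the stepsize is $p/\lambda_i$, and the next iterate is $(\xi-p,-\theta_j)$. There $\phi\le3\lambda_i\delta_i\le\theta_j/2$, so $f=\theta_j$ and $(0,-1)$ is a subgradient. It leads to $(\xi-p,0)$.

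Start at $(z_i,0)$, where $r=3\delta_i$, and make these two steps for each $j\in P_i$ in turn. The total decrease of $r$ is at most $\delta_i$, so $r$ stays in $[2\delta_i,3\delta_i]$. One further step, with the subgradient $(\lambda_i,0)$, leads to $(z_{i+1},0)$. The resulting run from $x^0=(z_0,0)$ has error $\theta_j$ at the index $k_j=2j+1+i\le3j+1$, where $j\in P_i$.

The choice $\theta_j=1/(\sqrt{j+2}\,\ln(j+2))$ makes $\sum\Delta_k/\sqrt{k+1}$ diverge. Any square summable choice with $\limsup\sqrt j\,\theta_j>0$ violates the second conclusion of {\bf(a)}.
\end{proof}

In part {\bf(b)}, sparse large terms $\theta_j$ make the last iterate converge arbitrarily slowly. A last-iterate rate, such as the $\mathcal O(k^{-1/4})$ bound reported in \cite{ZG}, therefore cannot cover these runs, in which $\inf_k\|u^k\|=0$.

\section{Final Remarks}\label{sec:final}

For the best values on a fixed solvable problem, the summability estimates behind the rates of \cite{BC} cannot be improved in infinite dimension. In finite dimension they can. For Polyak stepsizes with known optimal value, Theorem \ref{pol-class} describes all attainable rates, and the description is the same in every finite dimension. Theorem \ref{exo-class} does the same for exogenous stepsizes that satisfy \eqref{noise}.

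Two questions are left open. The first concerns exogenous stepsizes that violate \eqref{noise}. For these we have not characterized the sequences attainable in $\RR^d$ for which $\eps_k/\beta_k$ does not tend to infinity. Theorem \ref{exo-class}(c) shows that oscillation around the solution then has to enter the answer. The second is the growth with $d$ of the best constant in Theorem \ref{pol-upper}. Our proof bounds it by a multiple of $\Lambda_d$, and we do not know whether the two have the same order.

\end{document}
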